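# A SHORT PROOF OF THE XU–ANITESCU CONDITION NUMBER BOUND FOR MULTIPLE SHOOTING IN WEAKLY CONSTRAINED DATA ASSIMILATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Anitescu proved that the augmented Lagrangian of their limited-memory multiple shooting method has, at the optimum, a Hessian whose condition number is bounded independently of the number of shooting intervals. Their theorem concerns linear observations, constant covariances, a fixed interval length, and a penalty of fixed weight relative to the negative log-likelihood. It assumes uniform observability, small nonlinearity, and uniform bounds on the model. We give a short, self-contained proof. After telescoping linear terms are added, each one-step cost is stationary by itself, which yields the Hessian at once. The same one-step Hessians control the shooting recursion in both time directions. Of the bounds on the model, we need only those on the observation matrices and on the Jacobians of the dynamics and their inverses. The uniform rank condition that the original theorem imposes on the shooting maps turns out to hold automatically.

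**Key words.** data assimilation, multiple shooting, augmented Lagrangian, condition number, observability

**AMS subject classifications.** 65K10, 62M99, 93B07

## 1. Introduction.

Weakly constrained variational data assimilation recovers the trajectory of a dynamical system from noisy measurements while allowing for errors in the dynamics. We consider the hidden Markov model

$$x_0=x_B+\eta_B,\qquad x_{j+1}=M_j(x_j)+\eta_j,\qquad y_j=B_jx_j+\varepsilon_j. \tag{1.1}$$

The states $x_0,\dots,x_N$ lie in $\mathbb R^J$, and the maps $M_j$ are of class $C^2$. The errors $\eta_B,\eta_j,\varepsilon_j$ are independent centered Gaussians with positive definite covariances $Q_B,Q,R$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|s\|_W^2=s^TWs$. Up to an additive constant, the negative log-likelihood is

$$\Gamma(x_{0:N})=\sum_{j=0}^{N-1}f_j(x_j,x_{j+1}), \tag{1.2}$$

where, with $\delta$ the Kronecker symbol, the stage costs are

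$$\begin{aligned}f_j(\xi,\zeta)={}&\tfrac12\|\zeta-M_j(\xi)\|_{Q^{-1}}^2+\tfrac12\|y_j-B_j\xi\|_{R^{-1}}^2\\&+\tfrac12\delta_{j,0}\|\xi-x_B\|_{Q_B^{-1}}^2+\tfrac12\delta_{j,N-1}\|y_N-B_N\zeta\|_{R^{-1}}^2 .\end{aligned} \tag{1.3}$$

Minimizing (1.2) directly requires storing every state. Anitescu, Zeng, and Constantinescu [1] avoided this by generating the trajectory from $x_0$ through the optimality conditions, but that recursion can grow exponentially. Xu and Anitescu [8] restart it at $d$ checkpoints, spaced $k$ steps apart, and match the pieces by means of an augmented Lagrangian $L_A$. Rao and Sandu [5] use a related splitting for the strongly constrained problem. The main theorem of [8], Theorem 3.11 (see also [7, Chapter 2]), states that under uniform observability, boundedness, and small nonlinearity assumptions, the Hessian at the optimum satisfies

$$\kappa(\nabla^2L_A)\le\frac{U_k}{(\gamma_k-b_k)\min(\rho_k,1)}. \tag{1.4}$$

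Here $\gamma_k$ measures observability, $b_k<\gamma_k$ measures nonlinearity, and $\rho_k$ is an assumed lower bound for the squared singular values of the Jacobians of the shooting maps. The constant $U_k$ is independent of $d$ when $k$ and the penalty parameter are fixed.

The only earlier proof of (1.4) known to us is that of Xu and Anitescu. It differentiates the Lagrangian separately on the first, interior, and last intervals [8, Theorem 2.2]. It then differentiates an explicit formula for the recursion, which contains inverse Jacobians, and estimates the resulting terms by Kronecker product identities [8, Lemma 3.8]. A separate estimate handles the block tridiagonal Hessian of each interval [8, Lemma 3.9].

We replace these calculations by two observations. First, the multiplier terms can be distributed among the stage costs so that every stage is stationary. Second, the coefficients of the linearized recursion, taken in its implicit form, are blocks of the stage Hessians. A single bound on those Hessians therefore serves for both the objective and the recursion, and no inverse matrix is ever differentiated. Since the implicit form can also be solved backward, the existence of $\rho_k$ need not be assumed.

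Both devices are familiar in other settings. The first is the rotation of stage costs used in economic model predictive control [3]; stagewise Lagrangians also appear in [2] and in the work of Shin and Zavala [6] on observability and uniform second-order conditions. The second is the transfer matrix view of a block tridiagonal system; see, for example, [4]. From [8] we keep the plan of bounding both ends of the spectrum, and the step that absorbs the nonlinearity into the observability inequality [8, Proposition 3.7]. No result from these papers is used without proof.

Section 2 sets up the method and computes the Hessian. Section 3 states the assumptions, proves the bound, and explains how it contains (1.4). Section 4 concludes.

## 2. Multiple shooting approach.

Let $N=(d+1)k$ with $d\ge1$, and put $P_i=ik$ and $I_i=\{P_i,\dots,P_{i+1}-1\}$. We write $\partial_1,\partial_2$ for the gradients in the two arguments of a stage cost. With the conventions $f_{-1}=f_N=0$ and $x_{-1}=x_{N+1}=0$, the equation $\nabla\Gamma=0$ reads

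$$\partial_2f_{j-1}(x_{j-1},x_j)+\partial_1f_j(x_j,x_{j+1})=0,\qquad 0\le j\le N. \tag{2.1}$$

Fix a solution $x^*$ of (2.1), such as a local minimizer of $\Gamma$, at which the Jacobians $A_j=\nabla M_j(x_j^*)$ are invertible. For $j<N$, equation (2.1) is affine in $x_{j+1}$ with coefficient $-\nabla M_j(x_j)^TQ^{-1}$. Near $x^*$ it therefore determines $x_{j+1}$ uniquely as a $C^1$ function of $(x_{j-1},x_j)$.

The unknowns of the method are the checkpoints $z=(z_0,\dots,z_d)$. Here $z_i\in\mathbb R^{2J}$ for $i\ge1$, while $z_0\in\mathbb R^J$ is identified with the pair $(0,z_0)$. The $i$th segment $x^i_{P_i-1},\dots,x^i_{P_{i+1}}$ starts from $(x^i_{P_i-1},x^i_{P_i})=z_i$ and is continued by (2.1) for $j\in I_i$. Consecutive segments are required to match, that is,

$$(g_i,c_i):=z_i-(x^{i-1}_{P_i-1},\,x^{i-1}_{P_i})=0,\qquad 1\le i\le d.$$

For a penalty parameter $\mu\ge0$, the augmented Lagrangian is

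$$L_A(z,\lambda,\psi,\mu)=\sum_{i=0}^d\sum_{j\in I_i}f_j(x^i_j,x^i_{j+1})-\sum_{i=1}^d\big(\lambda_i^Tc_i+\psi_i^Tg_i\big)+\frac\mu2\sum_{i=1}^d\|(g_i,c_i)\|^2. \tag{2.2}$$

Let $z^*$ consist of the checkpoints of $x^*$. By uniqueness of the recursion, $x^i_j(z^*)=x^*_j$, so the constraints hold at $z^*$. We collect the remaining notation in one place.

DEFINITION 2.1.

(a) Let $p_j=\partial_2f_{j-1}(x^*_{j-1},x^*_j)=-\partial_1f_j(x^*_j,x^*_{j+1})$, so that $p_0=p_N=0$. Set $\lambda_i^*=-p_{P_i}$ and $\psi_i^*=0$.

(b) Let $S_j=\nabla^2f_j(x^*_j,x^*_{j+1})$ be the stage Hessian.

(c) For a direction $w=(w_0,\dots,w_d)$ in checkpoint space, let $u^i_j=\nabla x^i_j(z^*)\,w$ and $v^i_j=(u^i_{j-1},u^i_j)$. These vectors are linear functions of $w_i$ alone, and $v^i_{P_i}=w_i$.

The multipliers in (a) are those of [8, Theorem 2.2], and the next identity is [8, (3.2)] written stage by stage.

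LEMMA 2.2. *The function $L_A(\cdot,\lambda^*,\psi^*,\mu)$ is stationary and twice differentiable at $z^*$. Its Hessian $H$ there satisfies*

$$w^THw=\sum_{i=0}^d\sum_{j\in I_i}(v^i_{j+1})^TS_j\,v^i_{j+1}+\mu\sum_{i=1}^d\|w_i-v^{i-1}_{P_i}\|^2. \tag{2.3}$$

*Proof.* By the definition of $p_j$, the function $\ell_j(\xi,\zeta)=f_j(\xi,\zeta)+p_j^T\xi-p_{j+1}^T\zeta$ is stationary at $(x_j^*,x_{j+1}^*)$, with Hessian $S_j$. The added linear terms telescope along each segment. Since $p_0=p_N=0$, their total is $\sum_{i=1}^dp_{P_i}^T(x^i_{P_i}-x^{i-1}_{P_i})=-\sum_{i=1}^d(\lambda_i^*)^Tc_i$. Thus

$$L_A(z,\lambda^*,\psi^*,\mu)=\sum_{i=0}^d\sum_{j\in I_i}\ell_j(x^i_j,x^i_{j+1})+\frac\mu2\sum_{i=1}^d\|(g_i,c_i)\|^2.$$

Every summand has the form $F(X(z))$ with $F\in C^2$, $X\in C^1$, and $\nabla F(X(z^*))=0$. Put $D=\nabla X(z^*)$ and $S=\nabla^2F(X(z^*))$. The gradient of the summand at $z^*+w$ is

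$$(D+o(1))^T\big(SDw+o(\|w\|)\big)=D^TSDw+o(\|w\|).$$

So the summand is stationary at $z^*$ with Hessian $D^TSD$. Adding these Hessians gives (2.3). ∎

## 3. Stability analysis.

From now on $k,\mu,Q,R,Q_B$ are fixed, and the constants in the following assumptions do not depend on $i$, $j$, or $d$. The first assumption is uniform observability. We allow two window lengths $n$ so as to cover both ways in which [8] counts the points of an interval.

ASSUMPTION 3.1. *There are $\gamma_k>0$ and a positive integer $n\in\{k-1,k\}$ such that, for $0\le i\le d$ and all $s_{P_i},\dots,s_{P_i+n}\in\mathbb R^J$,*

$$\sum_{j=P_i}^{P_i+n-1}\Big(\|s_{j+1}-A_js_j\|_{Q^{-1}}^2+\|B_js_j\|_{R^{-1}}^2\Big)\ge\gamma_k\sum_{j=P_i}^{P_i+n}\|s_j\|^2 .$$

ASSUMPTION 3.2. *There are constants $A$ and $b_0$ with $\|A_j\|\le A$, $\|A_j^{-1}\|\le A$, and $\|B_j\|\le b_0$ for all $j$.*

The last assumption limits the nonlinearity. Let $r_j=Q^{-1}(x^*_{j+1}-M_j(x^*_j))$, and let $E_j$ be the Hessian of $\xi\mapsto r_j^TM_j(\xi)$ at $x_j^*$.

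ASSUMPTION 3.3. *There is a constant $b_k<\gamma_k$ with $\|E_j\|\le b_k$ for $0\le j<N$.*

By (1.3), the quadratic form of $S_j$ at $v=(s,t)$, for $0\le j<N$, is

$$v^TS_jv=\|t-A_js\|_{Q^{-1}}^2+\|B_js\|_{R^{-1}}^2-s^TE_js+\delta_{j,0}\|s\|_{Q_B^{-1}}^2+\delta_{j,N-1}\|B_Nt\|_{R^{-1}}^2 . \tag{3.1}$$

In particular,

$$\|S_j\|\le h:=(1+A^2)\|Q^{-1}\|+b_0^2\|R^{-1}\|+b_k+\|Q_B^{-1}\|. \tag{3.2}$$

This bound also controls the recursion. Put $K=1+2hA\|Q\|$.

LEMMA 3.4. *Under Assumptions 3.2 and 3.3, $\|v^i_{j+1}\|\le K\|v^i_j\|$ for all $j\in I_i$. If in addition $j\ge1$, then $\|v^i_j\|\le K\|v^i_{j+1}\|$.*

*Proof.* We omit the superscript $i$. Differentiating (2.1) in the direction $w$ gives

$$[\,0\;\;I\,]\,S_{j-1}v_j+[\,I\;\;0\,]\,S_jv_{j+1}=0 .$$

By (3.1), the term containing $u_{j+1}$ is $-A_j^TQ^{-1}u_{j+1}$. By (3.2), the other terms together have norm at most $2h\|v_j\|$. Hence $\|u_{j+1}\|\le2hA\|Q\|\,\|v_j\|$, and so $\|v_{j+1}\|\le\|u_j\|+\|u_{j+1}\|\le K\|v_j\|$.

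For $j\ge1$, the term containing $u_{j-1}$ is $-Q^{-1}A_{j-1}u_{j-1}$, and the other terms together have norm at most $2h\|v_{j+1}\|$. The second inequality follows in the same way. ∎

To state the main result, define the Jacobians $\Lambda_i$ and the number $\rho$ by

$$\Lambda_iw_i=(u^i_{P_i},\dots,u^i_{P_i+n}),\qquad \rho=\min_{1\le i\le d}\lambda_{\min}(\Lambda_i^T\Lambda_i).$$

THEOREM 3.5. *Let Assumptions 3.1–3.3 hold, let $\mu\ge0$, and put $U=khK^{2k}+\mu(1+K^k)^2$. Then $\rho\ge K^{-2}$, and the eigenvalues of $H=\nabla_z^2L_A(z^*,\lambda^*,\psi^*,\mu)$ lie between $(\gamma_k-b_k)\min(\rho,1)$ and $U$. Consequently,*

$$\kappa(H)\le\frac{U}{(\gamma_k-b_k)\min(\rho,1)}\le\frac{K^2U}{\gamma_k-b_k}, \tag{3.3}$$

*and the last bound is independent of $d$.*

*Proof.* Lemma 3.4 gives $\|v^i_j\|\le K^k\|w_i\|$ for $P_i\le j\le P_{i+1}$. The double sum in (2.3) is therefore at most $khK^{2k}\|w\|^2$. By the triangle inequality, the penalty term is at most $\mu(1+K^k)^2\|w\|^2$. Thus $w^THw\le U\|w\|^2$.

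For the lower bound, the only term of (3.1) that can be negative is $-s^TE_js$. Assumptions 3.1 and 3.3 and the inclusion $I_i\subseteq\{P_i,\dots,P_i+n\}$ give

$$\sum_{j\in I_i}(v^i_{j+1})^TS_j\,v^i_{j+1}\ge\gamma_k\|\Lambda_iw_i\|^2-b_k\sum_{j\in I_i}\|u^i_j\|^2\ge(\gamma_k-b_k)\|\Lambda_iw_i\|^2 .$$

We have $\|\Lambda_0w_0\|\ge\|u^0_0\|=\|w_0\|$, and $\|\Lambda_iw_i\|^2\ge\rho\|w_i\|^2$ for $i\ge1$. Summing over $i$ and discarding the penalty term yields $w^THw\ge(\gamma_k-b_k)\min(\rho,1)\|w\|^2$.

Finally, for $i\ge1$, the second part of Lemma 3.4 gives $\|\Lambda_iw_i\|\ge\|v^i_{P_i+1}\|\ge\|w_i\|/K$. Hence $\rho\ge K^{-2}$, and (3.3) follows because $K\ge1$. ∎

**Discussion.** Theorem 3.5 contains [8, Theorem 3.11]. Assumptions 3.1, 3.2, and 3.3 are Assumptions 3.4(b), 3.5(b)–(c), and 3.6 of [8], with the Frobenius norm relaxed to the spectral norm. The matrix $E_j$ is written $M_j^{(2)}(r_j)$ there. Two conventions in [8] need comment.

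The first concerns the window. In [8, Proposition 3.7] the observability inequality is applied to all the states of an interval, which is our case $n=k$. Then $\Lambda_i$ is the matrix of the same name in [8], so $\rho\ge\rho_k$, and the first inequality in (3.3) gives (1.4) with $U_k=U$. If [8, Assumption 3.4(b)] is instead read with the indexing of [8, §2], it stops one state earlier, which is our case $n=k-1$. The second inequality in (3.3) then gives (1.4) with $U_k=K^2U$, since $\min(\rho_k,1)\le1$. In both cases $U_k$ bounds $\lambda_{\max}(H)$ independently of $d$, which is what [8, Proposition 3.10] requires of it.

The second concerns scaling. The objective in [8] is introduced with a factor $1/N$, but the multipliers and the Hessian analyzed there [8, Theorem 2.2(a), (3.2), (3.7)] are those of (2.2). Dividing all of (2.2) by $N$ does not change the condition number. Dividing only the objective, with $\mu>0$ fixed, amounts to replacing $\mu$ by $N\mu$ in (2.3), and then no uniform bound is possible. Indeed, the Rayleigh quotient is at least $N\mu$ when only $w_d$ is nonzero, and at most $khK^{2k}$ when $w_0\ne0$ and $w_i=v^{i-1}_{P_i}$ for all $i\ge1$. Thus (1.4) is to be read with the scaling (2.2).

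## 4. Conclusions.

For fixed interval length and penalty, the Xu–Anitescu bound follows from Assumptions 3.1–3.3 by a telescoping identity and a one-step estimate. The proof does not use the separate bounds on the states, the data, and the values and second derivatives of $M_j$ in [8, Assumption 3.5(a), (d), (e)]. It also shows that the rank condition in [8, Assumption 3.4(c)] follows from the other hypotheses, with $\rho_k=K^{-2}$. As in [8], the constant obtained grows exponentially with the interval length $k$; we have not tried to optimize it.

## REFERENCES

[1] M. Anitescu, X. Zeng, and E. M. Constantinescu, *A low-memory approach for best-state estimation of hidden Markov models with model error*, SIAM Journal on Numerical Analysis, 52 (2014), pp. 468–495.

[2] H. G. Bock and K. J. Plitt, *A multiple shooting algorithm for direct solution of optimal control problems*, in Proceedings of the 9th IFAC World Congress, Budapest, 1984.

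[3] M. Diehl, R. Amrit, and J. B. Rawlings, *A Lyapunov function for economic optimizing model predictive control*, IEEE Transactions on Automatic Control, 56 (2011), pp. 703–707.

[4] L. G. Molinari, *Determinants of block tridiagonal matrices*, arXiv:0712.0681, 2007.

[5] V. Rao and A. Sandu, *A time-parallel approach to strong-constraint four-dimensional variational data assimilation*, arXiv:1505.04515, 2015.

[6] S. Shin and V. M. Zavala, *Controllability and observability imply exponential decay of sensitivity in dynamic optimization*, arXiv:2101.06350, 2021.

[7] W. Xu, *On the Optimal Estimation, Control, and Modeling of Dynamical Systems*, PhD thesis, University of Chicago, 2017.

[8] W. Xu and M. Anitescu, *A limited-memory multiple shooting method for weakly constrained variational data assimilation*, SIAM Journal on Numerical Analysis, 54 (2016), pp. 3300–3331. Statement and equation numbers refer to Preprint ANL/MCS-P5446-1215, Argonne National Laboratory.
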